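# On Resonance and the Expressivity Gap in Deep Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Luo and Ma showed that under the dynamics $s\mapsto 2s+a\kappa \bmod 1$, near-optimal policies can need exponentially many pieces in the horizon $H$. They set $\kappa=2^{-H}$. We ask what happens at other values of $\kappa$, and find that the answer is arithmetic. With their reward and any fixed positive cost of acting, the optimal long-run reward takes one explicit value at every irrational $\kappa$ and is strictly smaller at every rational. Every rational is a limit of instances with an exponential expressivity gap. No irrational is: near it, a number of pieces independent of $H$ suffices. The dichotomy extends to every integer slope, finite action set and nondegenerate Lipschitz reward. In general, the gap occurs exactly near parameters at which two action sequences have the same effect.

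## 1 Introduction

One argument for model-based reinforcement learning is that dynamics can be much easier to represent than good policies. Dong, Luo and Ma (2019) proved this for a one-dimensional MDP. The state is doubled modulo one, and the agent may pay a small cost to add a constant $\kappa$. The agent is rewarded in the upper half of the state space.

Their constant $\kappa=2^{-H}$ is chosen afresh for each horizon. It is therefore unclear whether the gap comes from the chaotic dynamics or from this choice. *Which values of $\kappa$ produce an expressivity gap?*

We find that chaos alone is not enough. The gap requires a *resonance*, meaning two different action sequences that lead to the same state. Merging sequences leave the agent fewer options and lower its optimal reward. A tiny perturbation of $\kappa$ separates the sequences again, and the optimal policy profits from this. A policy with few pieces cannot. The construction of Dong, Luo and Ma perturbs the simplest resonance, $\kappa=0$.

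Our results are the following.

1. We compute the optimal long-run reward at every non-resonant parameter, and show that it drops at resonances (Section 4.1). For example, when acting costs $1$, it is about $0.78$ at every irrational $\kappa$, but $1/2$ at $\kappa=0$ and $\kappa=1/2$.
2. In each fixed MDP of the family, a bounded number of pieces gives near-optimal reward at all horizons. Around a non-resonant parameter the bound is uniform (Section 4.2).
3. Every resonant parameter is a limit of MDPs that require $e^{\Omega(H)}$ pieces (Section 4.3).

The statements about resonances use a nondegeneracy condition, which holds for the reward above whenever the cost is positive.

## 2 Related Work

**Comparisons with Prior Theoretical Work.** Earlier separations construct particular hard instances. We determine where the hard instances lie in a whole family.

- **Representation complexity.** Dong, Luo and Ma (2019) treat $\kappa=2^{-H}$. Zhu, Huang and Russell (2024) and Feng and Zhong (2024) separate models from values and policies by circuit complexity, in MDPs of growing dimension.
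- **Quantized control.** Fagnani and Zampieri (2004) trade the number of feedback intervals against the speed of stabilizing a linear system. Their controller chooses its own control values, whereas our action set is fixed.
- **Ergodic optimization.** Jenkinson, Li, Liao and Zhang (2025) maximize averages over all orbits of a multi-valued map. Our agent cannot choose its initial state, which leads to an entropy constraint.

**Related Techniques.** Our reward formula has the form of the Hammersley–Kingman–Biggins speed of a branching random walk (Biggins, 1976). Comets and Vargas (2006) compare merging paths with a tree, and use concentration, for directed polymers.

The one deep input is Rapaport's (2022) theorem on self-similar sets without exact overlaps. It extends Hochman's (2014) solution of Furstenberg's projection problem, where a similar contrast between rationals and irrationals appears. We also use Kaufman's (1968) projection argument, Rokhlin's tower construction, and the standard method of counting cuts for piecewise expanding maps.

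## 3 Preliminaries

**Markov Decision Process.** The state space is the circle $\mathbb T=[0,1)$, and $\|x\|$ is the distance from $x$ to the nearest integer. The initial state is uniform. For an integer $H\ge2$, let $\gamma=1-1/H$ and
$$J_H(\pi)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r(s_t,a_t).$$
The optimum is $J_H^\star$. If $R_T$ is the undiscounted reward of the first $T$ steps, then
$$J_H=H^{-2}\sum_{T\ge1}\gamma^{T-1}\,\mathbb E R_T.\tag{1}$$
Thus $\mathbb ER_T\ge xT-C$ for all $T$ implies $J_H\ge x-C/H$, and similarly for upper bounds.

**Neural Networks.** A *policy* is deterministic and stationary. It has $N$ pieces if it is constant on each of $N$ arcs partitioning $\mathbb T$. Away from its breakpoints, it is the greedy policy of a two-layer ReLU network with $O(N)$ neurons. Conversely, greedy policies of constant-depth networks have a number of pieces polynomial in the width.

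**Notations.** For a word $u$ of $n$ actions, $R(s,u)$ is the undiscounted reward of playing $u$ from $s$. We put $V_n(s)=\max_uR(s,u)$ and $v_n=\mathbb EV_n$. The norm $|\cdot|$ is the maximum norm, and $h(x)=-x\log x-(1-x)\log(1-x)$.

## 4 Approximability of Policies and Resonance

### 4.1 A family of MDPs and its optimal reward

**Definition 4.1.** Fix integers $b\ge2$ and $d\ge1$. Let $\mathcal A=\{0,\dots,d\}$ and $A=d+1$. For $\kappa\in\mathbb R^d$, with $\kappa_0=0$, the MDP $M_\kappa$ has dynamics
$$f(s,a)=bs+\kappa_a \bmod 1.$$
The reward is fixed and is of one of two kinds.

- *Lipschitz:* each $r(\cdot,a)$ is $K$-Lipschitz on the circle, with $K\ge1$.
- *Step:* $b=2$, $d=1$ and $r(s,a)=\mathbb I[s\ge1/2]-ca$, with $c\ge0$.

A word $u\in\mathcal A^n$ sends $s$ to $b^ns+\kappa(u)$, where $\kappa(u)=\sum_{t<n}b^{n-1-t}\kappa_{u_t}$. We call $\kappa$ *resonant* if $\kappa(u)\equiv\kappa(u')\pmod 1$ for two distinct words of equal length.

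The integers $P_a(u)=\sum_tb^{n-1-t}\mathbb I[u_t=a]$, for $1\le a\le d$, determine $u$, and $\kappa(u)=\sum_aP_a(u)\kappa_a$. Hence the resonant parameters form countably many hyperplanes. By pigeonhole they include all rational points. For two actions, resonant means rational.

Define
$$Z_n(\beta)=\mathbb E\sum_{u\in\mathcal A^n}e^{\beta R(s,u)},\qquad \Lambda(\beta)=\lim_n\frac{\log Z_n(\beta)}n,\qquad G(\kappa)=\inf_{\beta>0}\frac{\Lambda(\beta)}\beta .$$
The reward is *nondegenerate at $\kappa$* if the infimum is attained.

**Theorem 4.2.** *The limit $g(\kappa)=\lim_HJ^\star_{\kappa,H}$ exists, $G$ is continuous, and $g\le G$. Moreover:*

1. *If $\kappa$ is not resonant, then $g(\kappa)=G(\kappa)$.*
2. *If $\kappa$ is resonant and the reward is nondegenerate there, then $g(\kappa)<G(\kappa)$.*

*For the step reward, $G$ is the constant*
$$G=\max\{x-cy:\ x,y\in[0,1],\ h(x)+h(y)\ge\log2\},\tag{2}$$
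*and the reward is nondegenerate everywhere if $c>0$.*

In (2), $x$ is the fraction of time spent in the upper half, and $y$ is the fraction of time spent acting.

*Proof Sketch.* A first moment bound gives $g\le G$. Running high-reward trajectories backwards produces a self-similar set of good initial states. Without resonance, this set has dimension one. Since $V_n$ concentrates, a typical state is then almost as good. At a resonance, the first moment can be improved by discarding one of two merging words. The proof is in Appendix A.1.

### 4.2 Policies whose size does not depend on the horizon

Let $N_\epsilon(\kappa,H)$ be the least number of pieces of a policy with $J_{\kappa,H}(\pi)\ge J^\star_{\kappa,H}-\epsilon$. We call a parameter $\bar\kappa$

- *easy* if, for every $\epsilon>0$, it has a neighborhood $U$ with $\sup_{\kappa\in U}\sup_HN_\epsilon(\kappa,H)<\infty$;
- *hard* if there are $\epsilon,\alpha>0$ and $\kappa^H\to\bar\kappa$ with $N_\epsilon(\kappa^H,H)\ge e^{\alpha H}$ for all large $H$.

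The action cost of Dong, Luo and Ma is $O(1/H)$. Their lower bound therefore shows that $0$ is hard for the step reward with $c=0$.

**Theorem 4.3.** *For every $\bar\kappa$ and $\epsilon>0$, there are a policy $\pi$ with finitely many pieces, a neighborhood $U$ of $\bar\kappa$, and a constant $C$ such that*
$$J_{\kappa,H}(\pi)\ge g(\bar\kappa)-\epsilon-C/H\qquad\text{for all }\kappa\in U\text{ and all }H.$$
*Moreover, $\sup_HN_\epsilon(\bar\kappa,H)<\infty$. If $g(\bar\kappa)=G(\bar\kappa)$, then $\bar\kappa$ is easy.*

*Proof Sketch.* Repeating a good $n$-step controller is nearly optimal, but it requires a clock. We read one from the state. If $q\bar\kappa$ is almost integral, then $qs\bmod1$ evolves almost independently of the actions. A suitable step function of it counts down modulo $n$ with rare errors. The proof is in Appendix A.2.

### 4.3 Exponential gaps at resonances

**Theorem 4.4.** *The parameter $\bar\kappa$ is hard in each of the following cases:*

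1. *it is resonant and the reward is nondegenerate there;*
2. *it is rational and $g(\bar\kappa)<G(\bar\kappa)$.*

*Proof Sketch.* An exponentially small random perturbation of a resonance raises the optimum almost to $G$. It barely changes the state distributions of a policy with subexponentially many pieces. The proof is in Appendix A.3.

**Corollary 4.5.**

1. *Where the reward is nondegenerate, a parameter is hard if it is resonant and easy otherwise.*
2. *With two actions and any reward in Definition 4.1, a parameter is easy if $g$ is continuous there and hard otherwise.*
3. *For the step reward with $c>0$, all rationals are hard and all irrationals are easy.*

*Proof.* Parts 1 and 3 are immediate. For part 2, suppose first that $g(\bar\kappa)=G(\bar\kappa)$. Theorem 4.3 shows that $\bar\kappa$ is easy and that $g$ is lower semicontinuous. The bound $g\le G$ gives upper semicontinuity at $\bar\kappa$. Otherwise $\bar\kappa$ is rational, hence hard. In that case $g$ is discontinuous there, because $g=G$ at all irrationals. ∎

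## 5 Discussions and Conclusion

In this family, a constant loss that forces exponentially large policies comes from being close to a resonance. It never persists as $H\to\infty$ in one fixed MDP. Near a non-resonant parameter, a single policy works for all nearby models and all long horizons.

Several questions remain.

1. Theorem 4.3 gives no explicit bound on the number of pieces. For two actions, how does this number depend on $\epsilon$ and on the continued fraction of $\kappa$?
2. With three or more actions, which resonances of degenerate rewards are hard?
3. Does the dichotomy extend to non-integer slopes, or to higher dimensions?

## A Omitted Proofs in Section 4

By affine rescaling, we assume $0\le r\le1$, except in Lemma B.4. Parameters matter only modulo one, so we take $|\bar\kappa|\le1/2$ and $|\kappa|\le1$. An *arc of level $n$* is a set $[ib^{-n},(i+1)b^{-n})$. For Lipschitz rewards and $u\in\mathcal A^n$, summing a geometric series gives
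$$|R_\kappa(s,u)-R_{\kappa'}(s',u)|\le Kb^n\big(\|s-s'\|+|\kappa-\kappa'|\big).\tag{3}$$
We use the operator
$$\mathcal L\psi(y)=\frac1b\sum_{(s,a):f(s,a)=y}e^{\beta r(s,a)}\psi(s),$$
which satisfies $Z_n=\int\mathcal L^n1$. Four routine lemmas are collected in Appendix B.

### A.1 Proof of Theorem 4.2

A *path* of length $n$ is a pair $w=(u,e)\in\mathcal A^n\times\{0,\dots,b-1\}^n$. Put
$$P_0(w)=\sum_tb^{n-1-t}e_t,\qquad \phi_w(x)=b^{-n}\big(x+P_0(w)-\kappa(u)\big)\quad(x\in\mathbb R).$$
Playing $u$ from $\phi_w(x)$ leads to $x$ modulo one. Concatenating paths composes the maps, and each map sends $I=[-1,2]$ into itself.

**Lemma A.1.** *Let $r$ be Lipschitz, and fix $\bar\kappa$ and $\epsilon>0$. There are an integer $m$ and a set $W$ of exactly $b^m$ paths of length $m$ with the following property. For all $\kappa$ in a neighborhood of $\bar\kappa$ and all $n=mj$, the set $X_j=\bigcup_{w\in W^j}\phi_w(I)$ satisfies*
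$$v_n(\kappa)\ge(G(\bar\kappa)-\epsilon)n-K\sqrt{n\log\big(3/\mathrm{Leb}(X_j)\big)}.\tag{4}$$

*Proof.* Work first at $\bar\kappa$, and fix an integer $\ell>5K/\epsilon$. Give each path of length $\ell$ the score $R(\phi_w(0),u)$. By Lemma B.1, for $\beta>0$,
$$\lambda(\beta):=\log\Big(b^{-\ell}\sum_we^{\beta\,\mathrm{score}(w)}\Big)=\log\mathcal L^\ell1(0)\ge\beta(\ell G-2K).$$
Also $\lambda(0)=\ell\log A>0$. Therefore
$$\mu:=\inf_{\beta\ge0}\big[\lambda(\beta)-\beta(\ell G-3K)\big]>0.$$
By Cramér's theorem, there are $b^{\ell k}e^{\mu k+o(k)}$ sequences of $k$ paths with average score at least $\ell G-3K$. Fix a large $k$, put $m=\ell k$, and let $W$ consist of $b^m$ of their concatenations.

By (3), every $w\in W$ and $x\in I$ satisfy
$$R(\phi_w(x),u)\ge k(\ell G-5K)>(G(\bar\kappa)-\epsilon)m.$$
The resulting strict inequality persists near $\bar\kappa$. Concatenating gives $V_n\ge(G(\bar\kappa)-\epsilon)n$ on $X_j\bmod1$. This set has measure at least $\mathrm{Leb}(X_j)/3$, so Lemma B.2 gives (4). ∎

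**Lemma A.2.** *Fix distinct $u,u'\in\mathcal A^m$ and $\beta>0$. There are $\xi,C>0$ such that every $\kappa$ with $\kappa(u)\equiv\kappa(u')$ satisfies*
$$J^\star_{\kappa,H}\le\Lambda_\kappa(\beta)/\beta-\xi+C/H.$$

*Proof.* For each $s$, delete whichever of $(s,u)$ and $(s,u')$ earns less, deleting the second in a tie. Let $\mathcal L'$ be $\mathcal L^m$ without the deleted terms. The two words lead to the same state, so some optimal word of length $mk$ has no deleted block. Thus
$$e^{\beta v_{mk}}\le\mathbb Ee^{\beta V_{mk}}\le\int(\mathcal L')^k1.$$

Take $\psi=\mathcal L^i1$ for any $i$. The sum $\mathcal L^m\psi(y)$ has $(Ab)^m$ terms, and at least one is deleted. By Lemma B.1, their ratios are at most $e^{\beta(m+2K)}$. Hence $\mathcal L'\psi\le e^{-\beta m\xi}\mathcal L^m\psi$, with $\xi>0$ independent of $i$ and $\kappa$.

Induction gives $(\mathcal L')^k1\le e^{-\beta mk\xi}\mathcal L^{mk}1$. So $v_n\le n(\Lambda/\beta-\xi)+C$ for all $n$, and (1) applies. ∎

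We use the following result of Rapaport (2022, Corollary 3 of the arXiv version).

> Let finitely many contracting similarities of $\mathbb R$ have algebraic ratios $\lambda_i$ and generate a free semigroup. Then their attractor has Hausdorff dimension $\min\{1,t\}$, where $\sum_i|\lambda_i|^t=1$.

*Proof of Theorem 4.2.* Define $g=\limsup v_n/n$. Equation (1) gives $\limsup J_H^\star\le g$. Lemma B.1 gives $g\le G$ and the continuity of $G$.

*Lipschitz rewards.* Lemma B.3 gives $\liminf J^\star_H\ge g$, so the limit exists.

Suppose $\kappa$ is not resonant, and take $W$ from Lemma A.1. If $\phi_w=\phi_{w'}$, the paths have equal length and $\kappa(u)\equiv\kappa(u')$. This forces $u=u'$ and then $e=e'$. Thus the $b^m$ maps indexed by $W$ generate a free semigroup. Each has ratio $b^{-m}$, so their attractor has dimension one.

The attractor lies in $X_j$, which can be covered by at most $b^n\mathrm{Leb}(X_j)$ intervals of length $3b^{-n}$. Hence $\mathrm{Leb}(X_j)=e^{-o(n)}$. By (4), $g\ge G-\epsilon$, which proves part 1.

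*The step reward.* Let $r_j\le r$ be the Lipschitz rewards of Lemma B.4, with corresponding quantities $g_j$ and $G_j$. We claim that
$$g_j(\kappa)\to g(\kappa)\quad\text{for every }\kappa.\tag{5}$$
For irrational $\kappa$, we have $G_j=g_j\le g\le G$ and $G_j\to G$. This also proves part 1. For $\kappa=p/q$, every state reachable at time $t$ lies in $2^ts+q^{-1}\mathbb Z$. Each of these $q$ points is uniform, so replacing $r$ by $r_j$ changes $v_n$ by at most $nq2^{1-j}$. This proves (5), and hence $\liminf J_H^\star\ge g$.

For both kinds of reward, part 2 is Lemma A.2 at the minimizing $\beta$. The remaining assertions are in Lemma B.4. ∎

### A.2 Proof of Theorem 4.3

By (5), it suffices to construct the policy for a Lipschitz reward. Write $g=g(\bar\kappa)$, and compute $V_j$ and $v_j$ at $\bar\kappa$. We prove the bound with $4\epsilon$ in place of $\epsilon$, and may assume $g>4\epsilon$.

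Put $\theta=\epsilon/K^2$. Choose $n$ so that
$$v_n\ge(g-\epsilon)n,\qquad (1+n^2)e^{5\theta K}\le e^{\theta\epsilon n/2}.\tag{6}$$

**Step 1: an $n$-step controller.** For $1\le j\le n$, let $D_j$ be a grid of $nb^j$ equally spaced points. Give the grids independent uniform offsets, and let $D=\bigcup_jD_j$.

On each arc of $D_j$, let $\pi_j$ play an optimal first action for the $j$-step problem at the left endpoint. By (3), this loses at most $2K/n$. The *controller* plays $\pi_n,\dots,\pi_1$ in turn, so at $\bar\kappa$ it earns at least $V_n(s)-2K$.

At $\bar\kappa$, the grids cut each arc $X$ of level $n$ into some number $m_X$ of subarcs, on each of which the controller plays one word. Before step $t$, the images of the current subarcs have total length $b^{t-n}$ and are independent of $D_{n-t}$. This step therefore makes $n$ cuts in expectation, and $\mathbb Em_X\le1+n^2$.

Almost surely, the offsets are *generic* at $\bar\kappa$ in the following sense:

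- no nonempty word sends a point of $D$ into $D$;
- no word, empty or not, sends an endpoint of an arc of level $n$ into $D$.

By Lemma B.2 and (6), we can fix generic offsets with
$$\Theta:=e^{5\theta K}\sum_Xm_X\int_Xe^{-\theta V_n}\le e^{-\theta n(g-2\epsilon)}.$$

For $\kappa$ near $\bar\kappa$, the controller plays no new words on $X$. Indeed, suppose it plays $u$ on $X$ for parameters tending to $\bar\kappa$. By compactness, some $s\in\overline X$ has a $u$-trajectory at $\bar\kappa$ with $s_t\in\overline{\{\pi_{n-t}=u_t\}}$ for all $t<n$. By genericity, at most one of the coincidences $s\in\partial X$ and $s_t\in D_{n-t}$ occurs. So $u$ is played at $\bar\kappa$ on a one-sided neighborhood of $s$ in $X$.

Take a neighborhood $U$ on which this holds and $|\kappa-\bar\kappa|\le b^{-n}$. By (3), the controller's reward $R$ on $X$ is at least $\sup_XV_n-5K$. Each word maps $X$ bijectively onto $\mathbb T$. Hence, for every $y$ and $\kappa\in U$,
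$$b^{-n}\sum_{s\text{ sent to }y\text{ by the controller}}e^{-\theta R(s)}\le\Theta\le e^{-\theta n(g-2\epsilon)}.\tag{7}$$

**Step 2: the clock.** Choose $\xi>0$ with
$$5n\xi\le\min\{\epsilon,1/2\},\qquad h(5n\xi)+5n\xi\log A\le\theta\epsilon/2.\tag{8}$$

There is a step function $k:\mathbb T\to\{1,\dots,n\}$ such that $k(bz)\equiv k(z)-1\pmod n$ outside a set of measure less than $\xi$. To obtain it, take the first hitting time of a tiny arc under $z\mapsto bz$, reduce modulo $n$, and approximate in measure. Perturb its discontinuity set $D_0$ so that $b^iD_0\cap D_0=\emptyset$ for all $i\ge1$.

Let $F$ be the closure of the exceptional set, together with the finite set $b^{-1}D_0$. Choose a Lipschitz $\chi:\mathbb T\to[0,1]$ that equals $1$ near $F$ and has $\int\chi<\xi$. Lemma B.2, with reward $\chi$ and parameter $0$, gives $\lambda>0$ such that
$$\mathrm{Leb}\Big\{z:\sum_{t<T}\chi(b^tz)\ge2\xi T\Big\}\le e^{-\lambda T}.\tag{9}$$

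Fix an integer $p$ with $A^{2/p}\le e^{\lambda/2}$. Choose $0<\sigma<1/(6b)$ small, and shrink $U$, so that the following hold.

- (a) $\chi=1$ within distance $3\sigma$ of $F$.
- (b) For $\kappa\in U$, any trajectory is within $3\sigma$ of $D$ at most once in $p$ consecutive steps.
- (c) Any sequence with $\|z_{t+1}-bz_t\|\le\sigma$ is within $3\sigma$ of $D_0$ at most once in $p$ consecutive steps.

Conditions (b) and (c) follow by continuity from the genericity of $D$ and $D_0$.

Dirichlet's theorem gives an integer $q\ge1$ with $\|q\bar\kappa_a\|<\sigma$ for all $a$. Shrink $U$ so that the same holds for every $\kappa\in U$. Our policy is
$$\pi(s)=\pi_{k(qs)}(s).$$
It has finitely many pieces. From now on, constants $C$ are independent of $T$ and of $\kappa\in U$.

**Step 3: the clock rarely slips.** Put $z_t=qs_t\bmod1$. Then $z_{t+1}=bz_t+\sigma_t$ with $|\sigma_t|<\sigma$. The point $\zeta=z_0+\sum_t\sigma_tb^{-t-1}$ satisfies $\|b^t\zeta-z_t\|\le\sigma$ for all $t$.

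Call $t$ a *slip* if $k(z_{t+1})\not\equiv k(z_t)-1\pmod n$. At a slip, $z_t$ is within $\sigma$ of $F$. Fix $\ell$ with $b^{-\ell}\le\sigma$. If there are at least $2\xi T$ slips before time $T$, then by (a) the arc of level $T+\ell$ containing $\zeta$ lies in the set (9). There are at most $b^{T+\ell}e^{-\lambda T}$ such arcs.

Fix one such arc $Y$, and an arc $S$ of length at most $\sigma/q$. Consider two trajectories that start in $S$ and have $\zeta\in Y$. They satisfy $\|z_t-z_t'\|\le3\sigma$ for $t\le T$. If their actions agree before time $t\le T$, then
$$qb^t\|s_0-s_0'\|\le3\sigma.\tag{10}$$
Indeed, by induction the left side is at most $3b\sigma<1/2$, so it equals $\|z_t-z_t'\|$.

If their actions first differ at time $t<T$, then either $z_t$ is within $3\sigma$ of $D_0$, or $s_t$ is within $3\sigma$ of $D$. Consider the tree of length-$T$ action words of all these trajectories. By (b) and (c), each root-to-leaf path has at most $2\lceil T/p\rceil$ branching nodes. So there are at most $A^{2\lceil T/p\rceil}$ leaves. By (10), each leaf accounts for initial states of measure at most $b^{-T}$.

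Summing over a finite cover by arcs $S$, and then over $Y$, gives
$$\Pr[\text{at least }2\xi T\text{ slips before }T]\le Ce^{-\lambda T/2}.\tag{11}$$

**Step 4: the reward.** A *round* is a run of $n$ consecutive times in $[0,T)$ with clock readings $n,\dots,1$. Suppose $T\ge2/\xi$ and there are fewer than $2\xi T$ slips. Then at most $2n(2\xi T+1)\le5n\xi T$ times lie outside rounds.

The *schedule* lists these times and the actions taken at them. It determines the rounds. By (8), there are at most $e^{\theta\epsilon T/2}$ schedules.

Fix a schedule. Consider the auxiliary strategy that plays the listed actions and runs the controller in each round. It has the same trajectory as $\pi$ whenever $\pi$ produces this schedule. Its rounds have total length at least $(1-\epsilon)T$.

A fixed action preserves Lebesgue measure and earns a nonnegative reward. Iterating (7) therefore gives, for the auxiliary strategy,
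$$\mathbb Ee^{-\theta R_T}\le e^{-\theta(g-3\epsilon)T}.$$
Markov's inequality, a union bound over schedules, and (11) now give, for $\pi$,
$$\Pr[R_T\le(g-4\epsilon)T]\le e^{-\theta\epsilon T/2}+Ce^{-\lambda T/2}.$$
Hence $\mathbb ER_T\ge(g-4\epsilon)T-C$ for all $T$. Equation (1) proves the first assertion.

**Step 5: the bounds on $N_\epsilon$.** We return to both kinds of reward, and apply the first assertion with $\epsilon/2$. Since $J^\star_{\bar\kappa,H}\to g(\bar\kappa)$, the policy is $\epsilon$-optimal at $\bar\kappa$ for all $H$ above some $H_0$. If $g(\bar\kappa)=G(\bar\kappa)$, this holds on a whole neighborhood, because $J^\star_{\kappa,H}\le G(\kappa)+K/H$ and $G$ is continuous.

For $H\le H_0$, choose $t$ with $H_0(1-1/H_0)^t\le\epsilon/4$. The optimal discounted $t$-step $Q$-function is within $\epsilon/4$ of $Q^\star$. It is $Kb^t$-Lipschitz or, for the step reward, piecewise constant with $O(4^t)$ pieces. It thus has an $\epsilon/2$-greedy policy whose number of pieces is bounded independently of $\kappa$. This policy satisfies $V^\star(s)-Q^\star(s,\pi(s))\le\epsilon$ everywhere, so it is $\epsilon$-optimal. ∎

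### A.3 Proof of Theorem 4.4

We first show that a small perturbation restores the reward $G$.

**Lemma A.3.** *In Lemma A.1, every parameter cube of side $\delta\le1$ inside the neighborhood contains a $\kappa$ with $\mathrm{Leb}(X_j)\ge\delta/(Cn)$. The constant $C$ depends only on $b,d,m$.*

*Proof.* To $w=(u,e)\in W^j$ associate the point $P(w)=(P_0(w),P_1(u),\dots,P_d(u))\in\mathbb Z^{d+1}$. Its base-$b$ digits spell out $w$. So a cube of the grid of side $b^{im}$ contains at most $b^{im}$ of these points. Summing over scales gives
$$\sum_{w'\ne w}|P(w)-P(w')|^{-1}\le Cn.$$

Let $\Delta=P(w)-P(w')\neq0$. The intervals $\phi_w(I)$ and $\phi_{w'}(I)$ meet only if $|\Delta_0-\sum_{a\ge1}\Delta_a\kappa_a|\le3$. If this is possible, then either $|\Delta|\le3$, or $|\Delta_a|\ge|\Delta|/(d+3)$ for some $a\ge1$. For uniform $\kappa$ in the cube, the intervals therefore meet with probability at most $C/(\delta|\Delta|)$.

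Put $\Phi=\sum_w\mathbb I_{\phi_w(I)}$. Then $\int\Phi=3$ and $\mathbb E_\kappa\int\Phi^2\le Cn/\delta$. Cauchy–Schwarz gives $\mathrm{Leb}(X_j)\ge9/\int\Phi^2$, which proves the lemma. ∎

Next we find resonances at which small policies are stable. Put $B=2A^2$. For $0<\tau\le1$, call $\kappa$ *$\tau$-separated* if, for all $m\ge1$ and $u,u'\in\mathcal A^m$, the distance $\|\kappa(u)-\kappa(u')\|$ is either zero or at least $\tau B^{-m}$. A rational point with denominator $q$ is $1/q$-separated.

**Lemma A.4.** *Let $\Pi$ be a resonance hyperplane through $\bar\kappa$. For large $H$, it contains an $H^{-d}$-separated point within $O(1/H)$ of $\bar\kappa$.*

*Proof.* Parameterize $\Pi$ by $d-1$ coordinates. There is an integer $q$ such that each function $\kappa(u)-\kappa(u')$ is affine in these coordinates, with all coefficients in $q^{-1}\mathbb Z$.

If such a function is constant, its distance to $\mathbb Z$ is zero or at least $1/q$. Otherwise, the part of a unit cube where this distance is below $x$ has measure at most $6qx$. For $\tau=H^{-d}\le1/q$, the non-separated points in a unit cube thus have measure at most
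$$\sum_{m\ge1}A^{2m}\,6q\tau B^{-m}=6qH^{-d}.$$
For $H>6q$, they cannot fill a cube of side $1/H$ in these coordinates. ∎

**Lemma A.5.** *Let $\kappa'$ be $\tau$-separated, let $|\kappa-\kappa'|\le\delta$, and let $\pi$ have $N$ pieces. Then*
$$|J_{\kappa,H}(\pi)-J_{\kappa',H}(\pi)|\le C(NH)^C\delta/\tau+e^{-H},$$
*where $C$ depends only on $b,d$.*

*Proof.* Put $T=H^2$. Let $\rho_t$ and $\rho_t'$ be the state densities at $\kappa$ and $\kappa'$.

The density $\rho'_{t+1}$ is the sum over $a$ of the images of $\rho'_t\mathbb I[\pi=a]$. Together, these summands have at most $2N$ more jumps than $\rho_t'$. Hence $\rho_t'$ is a step function with at most $2NT$ pieces for $t\le T$.

Let $m$ be least with $b^m\ge4NT$. By separation, the distinct $m$-step preimages of any $y$ are at least $\omega=\tau(bB)^{-m}$ apart. An arc of length $L$ contains at most $L/\omega+1$ of them. Each is counted only once, because $\pi$ is deterministic. Summing over the pieces of $\rho'_{t-m}$ gives, for $m\le t\le T$,
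$$\|\rho'_t\|_\infty\le b^{-m}\big(1/\omega+2NT\|\rho'_{t-m}\|_\infty\big)\le B^m/\tau+\tfrac12\|\rho'_{t-m}\|_\infty .$$
For $t<m$ we have $\|\rho_t'\|_\infty\le A^t\le B^m$. Therefore $\|\rho'_t\|_\infty\le2B^m/\tau$ for all $t\le T$.

Changing $\kappa'$ to $\kappa$ in one transition translates each summand of $\rho'_{t+1}$ by at most $\delta$. The total variation of these summands is at most $2NT\cdot2B^m/\tau$. Transitions do not increase $L^1$ distances, so
$$\|\rho_t-\rho_t'\|_1\le4NT^2B^m\delta/\tau\qquad(t\le T).$$
Finally, $B^m\le B(4NT)^{\log_bB}$, and the times from $T$ onward contribute at most $\gamma^T\le e^{-H}$. ∎

*Proof of Theorem 4.4.* Write $G=G(\bar\kappa)$. There are $\epsilon>0$ and $H^{-d}$-separated parameters $\tilde\kappa^H\to\bar\kappa$ such that, for large $H$,
$$J^\star_{\tilde\kappa^H,H}\le G-7\epsilon.\tag{12}$$
In case 2, take $\tilde\kappa^H=\bar\kappa$. In case 1, take the points of Lemma A.4. Then apply Lemma A.2 at a $\beta$ attaining $G$, and use the continuity of $\Lambda_\kappa(\beta)$ in $\kappa$.

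Apply Lemma A.1 so that (4) holds with leading term $(G-\epsilon)n$. For the step reward, apply it to a sufficiently close $r_j\le r$. Let $n$ be the largest multiple of $m$ not exceeding $\epsilon H$, and put
$$\delta=\exp\big(-\epsilon^3H/(2K^2)\big).$$
For large $H$, Lemma A.3 and (4) give a $\kappa^H$ within $\delta$ of $\tilde\kappa^H$ with $v_n(\kappa^H)\ge(G-2\epsilon)n$. Lemma B.3, applied to the same Lipschitz reward, yields
$$J^\star_{\kappa^H,H}\ge G-4\epsilon.$$

For small enough $\alpha>0$, Lemma A.5 and (12) show that every policy with at most $e^{\alpha H}$ pieces has $J_{\kappa^H,H}(\pi)\le G-6\epsilon$ when $H$ is large. Hence $\bar\kappa$ is hard. ∎

## B Technical Lemmas

**Lemma B.1.** *For either kind of reward, with $K=1$ for the step reward,*
$$e^{-\beta K}Z_n\le\mathcal L^n1\le e^{\beta K}Z_n,\qquad|\log Z_n-n\Lambda|\le\beta K,\qquad v_n\le nG+K.$$
*Both $\Lambda(\beta)$ and $G$ are continuous in $\kappa$.*

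*Proof.* For Lipschitz rewards, pair the preimages of two endpoints and use (3). This gives the first bound, and hence $|\log Z_{n+m}-\log Z_n-\log Z_m|\le\beta K$. Fekete's lemma gives the existence of $\Lambda$ and the second bound.

By (3), $\log Z_n/(n\beta)$ is continuous in $\kappa$, uniformly in $\beta$. It is within $K/n$ of $\Lambda/\beta$, which proves continuity.

For the step reward, each action has one preimage of $y$ in each half of the circle. So $\mathcal L1$ is constant in $y$ and $\kappa$, and these claims are immediate.

In both cases, $e^{\beta v_n}\le Z_n$ gives the third bound. ∎

**Lemma B.2.** *For a Lipschitz reward and real $\theta$,*
$$\mathbb Ee^{\theta(V_n-v_n)}\le e^{\theta^2K^2n/4}.$$
*Consequently, if $V_n\ge x$ on a set of measure at least $e^{-\lambda}$, then $v_n\ge x-K\sqrt{n\lambda}$.*

*Proof.* The base-$b$ digits of $s$ are independent. Under a fixed word, changing digit $i$ moves $s_t$ by at most $(b-1)b^{t-i}$ for $t<i$, and not at all for $t\ge i$. So it changes $V_n$ by at most $Kb^{\min(i,n)-i}$. The squares of these bounds sum to at most $2K^2n$. The bounded differences inequality gives the first claim, and optimizing $\theta$ gives the second. ∎

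**Lemma B.3.** *For a Lipschitz reward, $J_H^\star\ge(v_n-2K)/n-n/H$.*

*Proof.* On each arc of level $n$, play an optimal word for its left endpoint. By (3), the expected reward is at least $v_n-2K$. The final state is exactly uniform, so the strategy can be repeated. This gives $\mathbb ER_T\ge T(v_n-2K)/n-n$, and (1) applies. ∎

**Lemma B.4.** *For the step reward, (2) holds, and the infimum defining $G$ is attained if $c>0$. There are Lipschitz rewards $r_j\le r$, differing from $r$ by at most $1$ and only on a set of states of measure $2^{1-j}$, such that $G_j(\kappa)\to G$ for every $\kappa$.*

*Proof.* Computing the constant $\mathcal L1$ gives, for all $x,y\in[0,1]$,
$$\Lambda(\beta)=\log\frac{(1+e^\beta)(1+e^{-\beta c})}2\ \ge\ \beta(x-cy)+h(x)+h(y)-\log2.$$
Equality holds at $x=1/(1+e^{-\beta})$ and $y=1/(1+e^{\beta c})$. If $c>0$, some $\beta>0$ makes $h(x)+h(y)=\log2$ for this pair. This proves (2) and attainment. If $c=0$, both sides of (2) equal $1$.

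For $j\ge2$, let $r_j(s,a)=\psi_j(s)-ca$. Here $\psi_j$ is $0$ on $[0,1/2]$, is $1$ on $[1/2+2^{-j},1-2^{-j}]$, and interpolates linearly on the two remaining arcs.

Take a feasible pair in (2) with $1/2\le x<1$. Such pairs attain or approach the maximum. Generate a trajectory backwards from a uniform $s_n$. At each step, independently choose action $1$ with probability $y$, and the preimage in the upper half with probability $x$.

For $i\ge1$, a half-open arc of length $2^{-i}$ contains at most one of the two preimages, and its image is twice as long. By backward induction, every $s_t$ lies in such an arc with probability at most $x^i$. The expected reward under $r_j$ is therefore at least $n(x-cy-2x^j)$.

Jensen's inequality gives, for $r_j$,
$$\log Z_n\ge n\big(h(x)+h(y)-\log2\big)+\beta n(x-cy-2x^j).$$
Hence $x-cy-2x^j\le G_j\le G$, and the lemma follows. ∎
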